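# Separable Decision Rules Beyond Degree Two under Ball Uncertainty: Exact Worst-Case Gain and Limits of Conic Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woolnough, Jeyakumar and Li showed that two-stage robust linear programs with fixed recourse, affinely parameterized data and Euclidean ball uncertainty reduce exactly to second order cone programs (SOCPs) under separable quadratic decision rules. We determine how much can be gained by raising the degree of a separable rule. Let $d\ge2$ and let $D$ be the largest odd integer not exceeding $d$. Every first-stage decision that is feasible with a separable rule of degree $d$ on the ball of radius $r$ is feasible with an explicit separable quadratic rule on the ball of radius $r/D$. No factor smaller than $D$ works for all numbers $l$ of uncertain parameters, even if general quadratic rules are allowed. For given $l$, the best factor has order $\min\{d,\sqrt l\}$. We also show that the feasible rule coefficients of a single robust constraint need not have an SOCP representation when $d\ge3$ and $l\ge2$. They need not have a semidefinite representation of any size when $d\ge4$ and $l\ge3$.

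**Keywords:** Adjustable robust optimization; separable decision rules; Chebyshev polynomials; second order cone programs; semidefinite representability

## 1. Introduction

We study the two-stage Adjustable Robust Optimization (ARO) problem

$$
(P_r)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad A(z)x+By(z)\le h(z),\quad\forall z\in\mathcal Z_r ,
$$

where $\mathcal Z_r=\{z\in\mathbb R^l:\|z\|\le r\}$ is a Euclidean ball, $A(\cdot)$ and $h(\cdot)$ are affine, and the recourse matrix $B$ is fixed. The vector $x\in\mathbb R^n$ is chosen first, and $y(z)\in\mathbb R^k$ is chosen once $z$ is known. These assumptions hold throughout.

To obtain a finite-dimensional problem, one restricts $y(\cdot)$ to a class of decision rules. Affine rules were introduced in [2], and their loss against unrestricted rules is studied in [4, 5]. Richer classes include quadratic rules [3, 8], polynomial rules [6] and lifted rules [7]. Over a box, separable polynomial rules of every degree lead to an exact semidefinite program (SDP) [3, Chapter 14].

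For the ball, Woolnough, Jeyakumar and Li [1] gave an exact SDP for general Quadratic Decision Rules (QDRs) and an exact SOCP for separable QDRs. In their lot-sizing experiments, separable QDRs captured most of the improvement of general QDRs over affine rules. This suggests adding the terms $z_p^3,z_p^4,\dots$, since each further degree costs only $kl$ coefficients. We ask how much these terms can help, and whether exact conic reformulations survive. As with the tightness factors of [3], we measure improvement by the radius of uncertainty that a decision withstands. Our contributions are the following.

**(i)** The worst-case gain of separable rules of degree $d\ge2$ over separable QDRs, taken over all instances and dimensions, is **exactly the largest odd integer $D\le d$** (Theorems 2.5 and 2.7). Thus cubic terms can triple the radius, and cubic and quartic terms together can do no more. In dimension $l$ the gain has order $\min\{d,\sqrt l\}$ (Theorem 2.9). Without separability, no dimension-free bound holds even for $d=4$ (Remark 2.10). We know of no earlier dimension-free comparison between separable rules of different degrees on a ball.

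The upper bound comes from averaging the given rule over the solutions of a Chebyshev equation in each coordinate. The one-dimensional weights are classical: they are values of the Fejér kernel, of the kind used in M. Riesz's proof of Bernstein's inequality [9]. The new step is to couple the $l$ coordinate distributions inside the ball with no further loss.

**(ii)** The cone of separable polynomials of degree at most $d$ that are nonnegative on a ball has no SOCP representation if $d\ge3$ and $l\ge2$. It has no SDP representation if $d\ge4$ and $l\ge3$ (Theorems 3.2 and 3.5). Hence the exact SOCP description of feasible rules in [1] does not extend to any higher degree.

The first statement uses a criterion of Averkov [10], which builds on Fawzi [11]. The second strengthens Scheiderer's negative result for general quartics [12] to the separable ones on a ball. We use his rescaling method, in a form close to [14]. Since separable polynomials that are nonnegative on all of $\mathbb R^l$ are sums of squares, we rescale at a boundary point, where fractional powers of the distance to the boundary must be handled. Fractional powers play a related role in [15]. Nonnegative separable-plus-quadratic polynomials that are not sums of squares appear in [16].

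Section 2 determines the gain, and Section 3 proves the non-representability results. Section 4 treats adjustable objectives and lot-sizing. Section 5 lists open questions.

## 2. Separable Polynomial Rules & Their Exact Gain over QDRs

We first fix notation. The unit vectors of $\mathbb R^l$ are $\mathbf e_p$, and $\langle d\rangle$ is the largest odd integer not exceeding $d$. For odd $D$, let $S_D$ be the polynomial with $S_D(\sin\theta)=\sin D\theta$. It is odd, has degree $D$, and equals the Chebyshev polynomial up to sign. Put $K_D(t)=S_D(t)/(Dt)$, a polynomial of degree $D-1$. Then

$$
K_D(\sin\theta)=\frac1D\sum_{|i|\le (D-1)/2}\cos 2i\theta. \tag{2.1}
$$

Since $1-\cos2i\theta\le2i^2\sin^2\theta$, we have, for $|t|\le1$,

$$
|K_D(t)|\le\min\Big\{1,\frac1{D|t|}\Big\},\qquad 1-K_D(t)\le\frac{D^2t^2}{6}. \tag{2.2}
$$

**Definition 2.1 (Separable Polynomial Rule).** A separable rule of degree $d$ is a map $y(z)=\sum_{p=1}^ly_p(z_p)$, where each $y_p:\mathbb R\to\mathbb R^k$ is a polynomial of degree at most $d$. We write $X_d(r)$ for the set of $x$ that are feasible for $(P_r)$ together with some such rule.

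For $d=2$ these are the separable QDRs of [1], with the parameter $\theta$ of that paper fixed anywhere in $(0,1)$. A general QDR is any polynomial map of degree at most two.

**Definition 2.2 (Gain).** For $d\ge e\ge2$, let $\gamma_l(d,e)$ be the infimum of all $\gamma\ge1$ such that
$$X_d(r)\subseteq X_e(r/\gamma)$$
for every $r>0$ and every instance with $l$ uncertain parameters. Put $\gamma(d,e)=\sup_l\gamma_l(d,e)$.

**Degree Reduction.** Fix an odd $D$. For $v\in[-1,1]$ and $j=0,\dots,D-1$, define nodes, weights and an averaging operator by

$$
t_j(v)=\sin\frac{\arcsin v+2\pi j}{D},\qquad \pi_j(v)=K_D(t_j(v))^2,\qquad (Tf)(v)=\sum_{j=0}^{D-1}\pi_j(v)f(t_j(v)).
$$

For $|v|<1$, the nodes are the $D$ distinct roots of $S_D(t)=v$.

**Lemma 2.3 (One-Dimensional Averaging).**

(a) We have $\sum_j\pi_j(v)=1$ and $\sum_j\pi_j(v)t_j(v)=v/D$.

(b) If $f$ is a polynomial of degree at most $(e-1)D+1$, then $Tf$ is a polynomial of degree at most $e$.

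*Proof.* By continuity we may assume $0<|v|<1$.

(a) In the identity $S_D(t)-v=-v\prod_j(1-t/t_j)$, the coefficient of $t$ is $D$ and that of $t^2$ is zero. Hence $\sum_j1/t_j=D/v$ and $\sum_j1/t_j^2=D^2/v^2$. The claims follow from $\pi_j=v^2/(D^2t_j^2)$.

(b) The degree of $fK_D^2$ is less than $(e+1)D$. Repeated division by $S_D$ gives $fK_D^2=\sum_{i=0}^eg_iS_D^i$ with $\deg g_i<D$. Therefore
$$(Tf)(v)=\sum_{i=0}^ev^i\sum_jg_i(t_j(v)).$$
By Newton's identities, the power sums of order less than $D$ of the roots of $S_D-v$ do not involve its constant coefficient. So each inner sum is independent of $v$. ∎

Some nodes can be close to $\pm1$, so sampling the coordinates independently would leave the ball. The next result gives a joint distribution that stays inside it.

**Proposition 2.4 (Coupling Inside the Ball).** For every $v\in\mathcal Z_1$ there is a finitely supported random vector $\zeta\in\mathcal Z_1$ such that $\mathbb E f(\zeta_p)=(Tf)(v_p)$ for every function $f$ and every $p$.

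*Proof.* Write $\psi=t_0$, which is an odd function. We claim that

$$
\pi_0(u)\ge1-u^2\qquad(|u|\le1), \tag{2.3}
$$
$$
t_j(u)^2+\psi\big(\sqrt{1-u^2}\big)^2\le1\qquad(|u|\le1,\ 0\le j<D), \tag{2.4}
$$
$$
\sum_q\psi(u_q)^2\le\psi(R)^2\qquad\Big(\sum_qu_q^2\le R^2,\ 0\le R\le1\Big). \tag{2.5}
$$

Assume these for the moment. Let $\zeta^0=(\psi(v_1),\dots,\psi(v_l))$. For $j\ge1$, let $\zeta^{p,j}$ be $\zeta^0$ with its $p$th entry replaced by $t_j(v_p)$, and give it probability $\pi_j(v_p)$. By Lemma 2.3(a) and (2.3), these probabilities total
$$\sum_p(1-\pi_0(v_p))\le\|v\|^2\le1 .$$
Give the remaining probability to $\zeta^0$. Coordinate $p$ then uses node $j$ with probability $\pi_j(v_p)$ for each $j\ge1$, and node $0$ otherwise. So the marginals are as required.

By (2.5), $\|\zeta^0\|\le\psi(1)\le1$. By (2.5) with $R=\sqrt{1-v_p^2}$, followed by (2.4),

$$
\|\zeta^{p,j}\|^2=t_j(v_p)^2+\sum_{q\ne p}\psi(v_q)^2\le t_j(v_p)^2+\psi\Big(\sqrt{1-v_p^2}\Big)^2\le1 .
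$$

It remains to prove the three claims. Put $\varphi=\arcsin u$. For $0<|u|<1$ we have $D|\psi(u)|\le|\varphi|\le|\tan\varphi|$, so
$$\pi_0(u)=\frac{\sin^2\varphi}{D^2\psi(u)^2}\ge\cos^2\varphi .$$
Together with continuity, this gives (2.3).

Let $\theta_j=(\varphi+2\pi j)/D$. Since $D$ is odd, for every integer $i$ the number $D(\theta_j-\pi/2-i\pi)$ lies in $\varphi+\pi/2+\pi\mathbb Z$. Hence the distance from $\theta_j$ to $\pi/2+\pi\mathbb Z$ is at least $(\pi/2-|\varphi|)/D$. Thus
$$|\cos\theta_j|\ge\sin\frac{\pi/2-|\varphi|}{D}=\psi\big(\sqrt{1-u^2}\big),$$
which is (2.4).

Finally, for $0<u\le1$ we have $u/\psi(u)=DK_D(\sin\theta)$ with $\theta=\varphi/D\in(0,\pi/(2D)]$. By (2.1) this is nonincreasing in $u$. So $|\psi(u_q)|\le|u_q|\psi(R)/R$ when $R>0$. Squaring and summing gives (2.5), and the case $R=0$ is trivial. ∎

**Theorem 2.5 (Dimension-Free Degree Reduction).** Let $D$ be odd and let $2\le e\le d\le(e-1)D+1$. Then, for every instance and every $r>0$,
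$$X_d(r)\subseteq X_e(r/D).$$
In particular, for every $d\ge2$,
$$X_2(r)\subseteq X_d(r)\subseteq X_2(r/\langle d\rangle).$$

*Proof.* After rescaling $z$, we may take $r=1$. Let $x$ be feasible with the rule $y=\sum_py_p$ of degree $d$. Applying $T$ componentwise, define
$$\hat y(z)=\sum_p(Ty_p)(Dz_p).$$
By Lemma 2.3(b), this is a separable rule of degree $e$.

Fix $z\in\mathcal Z_{1/D}$ and take $\zeta$ from Proposition 2.4 with $v=Dz$. Then $\mathbb E\zeta=z$ by Lemma 2.3(a), and $\mathbb Ey(\zeta)=\hat y(z)$ by separability. Since $A$ and $h$ are affine,
$$
A(z)x+B\hat y(z)-h(z)=\mathbb E\big[A(\zeta)x+By(\zeta)-h(\zeta)\big]\le0 .
$$
The last assertion follows because $d\le\langle d\rangle+1$. ∎

**Remark 2.6 (The Resulting QDR).** Let $d\le D+1$ and write $y_p(t)=y_p(0)+y_p'(0)t+t^2g_p(t)$. The proof of Lemma 2.3 shows that the new rule has terms
$$
\hat y_p(t)=y_p(0)+y_p'(0)\,t+t^2\sum_{j=0}^{D-1}g_p\Big(r\sin\frac{2\pi j}D\Big).
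$$
For example, with $D=3$ the quartic $\sum_{i=0}^4a_it^i$ becomes $a_0+a_1t+(3a_2+\frac32r^2a_4)t^2$. The conversion does not depend on $A$, $B$ or $h$.

**Worst-Case Instances.** For odd $D$, consider the following problem with a scalar first-stage variable $x$ and adjustable variables $u_p,s_p$, $p=1,\dots,l$:

$$
(E_D)\qquad\min x\quad\text{s.t.}\quad|u_p(z)|\le1,\quad|u_p(z)-Dz_p|\le D^2s_p(z),\quad\sum_ps_p(z)\le x .
$$

It has $4l+1$ linear constraints, each imposed for all $z$ in the ball.

**Theorem 2.7 (Exact Gain).** Let $d\ge2$ and $D=\langle d\rangle$. On $\mathcal Z_1$, problem $(E_D)$ has a feasible separable rule of degree $d$ with $x=1$. On $\mathcal Z_\rho$, every feasible general QDR has
$$x\ge\frac{\sqrt l\,(D\rho-1)}{D^2}.$$
Consequently
$$
\frac{D}{1+D^2/\sqrt l}\le\gamma_l(d,2)\le D,\qquad\text{and}\qquad\gamma(d,2)=\langle d\rangle .
$$

*Proof.* By (2.2), for $|t|\le1$ we have $0\le1-K_D(t)\le\min\{2,D^2t^2/6\}\le D|t|$. Hence $|S_D(t)-Dt|\le D^2t^2$. So $u_p=S_D(z_p)$, $s_p=z_p^2$ and $x=1$ are feasible on $\mathcal Z_1$.

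Now let a general QDR be feasible on $\mathcal Z_\rho$. The odd part of $u$ is linear, say $\frac12(u(z)-u(-z))=Wz$. The constraints at $z$ and $-z$ give
$$\|Wz\|_\infty\le1,\qquad\|Dz-Wz\|_1\le D^2x\qquad(z\in\mathcal Z_\rho).$$
Taking $z=\rho\mathbf e_p$ gives $\rho W_{pp}\le1$. Taking $z=\rho\varepsilon/\sqrt l$ with $\varepsilon$ uniform on $\{\pm1\}^l$ gives
$$
D^2x\ge\mathbb E\,\varepsilon^T(Dz-Wz)=\frac{\rho}{\sqrt l}(Dl-\operatorname{tr}W)\ge\sqrt l\,(D\rho-1).
$$
Thus $x=1$ forces $\rho\le(1+D^2/\sqrt l)/D$, which is the lower bound on $\gamma_l(d,2)$. The upper bound is Theorem 2.5. Let $l\to\infty$ to finish. ∎

On these instances, separable QDRs achieve cost at most $1$ at radius $1/D$. At any fixed larger radius, the cost of the best general QDR tends to infinity with $l$. For $d\ge3$, this also shows that no dimension-free comparison of costs at equal radii is possible in general.

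**Corollary 2.8 (Gain between Two Degrees).** For $d\ge e\ge2$, the gain $\gamma(d,e)$ is at least $\langle d\rangle/\langle e\rangle$. It is at most the least odd integer that is $\ge(d-1)/(e-1)$. If $e$ is even and $e-1$ divides $\langle d\rangle$, then $\gamma(d,e)=\langle d\rangle/(e-1)$.

*Proof.* The lower bound follows from Theorem 2.7 and $\gamma(d,2)\le\gamma(d,e)\gamma(e,2)$. The upper bound is Theorem 2.5. In the last case, $D=\langle d\rangle/(e-1)$ is odd and $d\le(e-1)D+1$, so the bounds agree. ∎

**Dependence on the Dimension.** Theorem 2.7 is asymptotically exact when $l$ is large compared with $d^4$. An instance with several scales gives the order of the gain for all $d$ and $l$. We do not optimize the constant.

**Theorem 2.9 (Order of the Gain in Every Dimension).** For all $d\ge2$ and $l\ge1$,
$$\tfrac1{438}\min\{d,\sqrt l\}\le\gamma_l(d,2)\le\min\{d,\sqrt l\}.$$

*Proof.* **Upper bound.** Only the bound $\sqrt l$ remains, and it is elementary. For $\|z\|\le1/\sqrt l$, let $\zeta=\pm\mathbf e_p$ with probability $(1\pm lz_p)^2/(4l)$, and let $\zeta=0$ with the remaining probability $(1-l\|z\|^2)/2$. Then $\mathbb E\zeta=z$, and $\mathbb Ey(\zeta)$ is a separable QDR for any rule $y$. Conclude as in Theorem 2.5.

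**Lower bound.** Since $\gamma_l\ge1$, we may assume $d\ge24$. Let $J\ge1$ be the largest integer with $8\cdot3^J\le d$, so that $3^{1-J}<72/d$. Take adjustable variables $u_{pj},s_{pj}$ for $1\le p\le l$ and $0\le j<J$. Impose the following constraints, in which $x$ does not appear:

$$
|u_{pj}|\le s_{pj},\qquad\Big|z_p-\sum_j3^{-j}u_{pj}\Big|\le3^{1-J},\qquad\sum_js_{pj}\le122,\qquad\sum_{p,j}9^{-j}s_{pj}\le122. \tag{2.6}
$$

We first construct a separable rule of degree $d$ that is feasible on $\mathcal Z_1$. Let $F_j=K_{3^j}^2$ and $H(a)=3a^2-2a^3$. Let $G(a,b)$ be the quadratic polynomial $(H(a)-H(b))/(a-b)$, which is the mean of $6\tau(1-\tau)$ for $\tau$ between $a$ and $b$. Define polynomials in $t$ by
$$
\alpha_j=3^jt\,(F_j-F_{j+1}),\qquad\beta_j=G(F_j,F_{j+1}),\qquad u_j=\alpha_j\beta_j,\qquad s_j=3\alpha_j^2+\beta_j^2/12 .
$$
Their degrees are at most $8\cdot3^J$, and $|u_j|\le s_j$. Since $F_0=1$, telescoping and (2.2) give, for $|t|\le1$,
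$$\Big|t-\sum_j3^{-j}u_j(t)\Big|=|t|\,H(F_J(t))\le3|tK_{3^J}(t)|\le3^{1-J}.$$

For $0<|t|\le1$, put $\sigma_j=3^j|t|$ and $\mu_j=\min\{\sigma_j^2,\sigma_j^{-2}\}$. By (2.2), both $F_j(t)$ and $F_{j+1}(t)$ lie in $[0,\sigma_j^{-2}]\cap[1-3\sigma_j^2,1]$. Hence $|\alpha_j|\le3\sigma_j\mu_j$ and $0\le\beta_j\le18\mu_j$, and so
$$s_j(t)\le54\min\{\sigma_j^4,\sigma_j^{-2}\}.$$
It follows that $s_j(t)\le54\mu_j$ and $9^{-j}s_j(t)\le54t^2\mu_j$. Summing two geometric series gives $\sum_j\mu_j\le9/4$. Therefore
$$\sum_js_j(t)\le122,\qquad\sum_j9^{-j}s_j(t)\le122\,t^2,$$
and these bounds extend to $t=0$ by continuity. So $u_{pj}=u_j(z_p)$ and $s_{pj}=s_j(z_p)$ satisfy (2.6) on $\mathcal Z_1$.

Now let a general QDR satisfy (2.6) on $\mathcal Z_\rho$. Choose $p$ such that the numbers $a_j=s_{pj}(0)$ satisfy $\sum_j9^{-j}a_j\le122/l$. Put
$$m_j=a_j+\tfrac12\big(s_{pj}(\rho\mathbf e_p)+s_{pj}(-\rho\mathbf e_p)\big).$$
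Then $m_j\ge a_j\ge0$ and $\sum_jm_j\le244$.

On the line $z=\tau\rho\mathbf e_p$, the odd part of $u_{pj}$ is $\kappa_j\tau$ for some $\kappa_j$, and the even part of $s_{pj}$ is $a_j+(m_j-2a_j)\tau^2$. The first constraint of (2.6) at $\pm\tau$ gives
$$|\kappa_j|\le a_j/\tau+m_j\tau$$
for $0<\tau\le1$. The right side is nondecreasing for $\tau\ge1$, so the inequality holds for all $\tau>0$. Use it with $\tau=3^j/\sqrt l$. The second constraint of (2.6) at $\pm\rho\mathbf e_p$ then yields
$$
\rho\le3^{1-J}+\sum_j3^{-j}|\kappa_j|\le\frac{72}d+\sqrt l\sum_j9^{-j}a_j+\frac1{\sqrt l}\sum_jm_j\le\frac{72}d+\frac{366}{\sqrt l}.
$$
This proves the lower bound. ∎

**Remark 2.10 (Separability Is Needed).** Non-separable quartic rules can gain a factor of at least $(l/6)^{1/4}$ over general QDRs. To see this, fix $\rho>0$ and, for $v\in\{\pm l^{-1/2}\}^l$, impose
$$y_v\ge0,\qquad y_v\ge4\rho^3v^Tz-3\rho^4,\qquad2^{-l}\sum_vy_v\le3/l^2 .$$
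The rule $y_v=(v^Tz)^4$ is feasible on $\mathcal Z_1$, by convexity of $t^4$ and the fourth-moment bound for random signs.

The mean of a quadratic over a sphere equals its mean over the $l+1$ vertices of any inscribed regular simplex. So, for a QDR feasible on $\mathcal Z_\rho$, the mean of $y_v$ over the boundary sphere is at least $y_v(\rho v)/(l+1)\ge\rho^4/(l+1)$. The last constraint then forces $\rho^4\le6/l$.

## 3. Higher-Degree Rules & Failure of Exact Conic Reformulations

The reformulations in [1] are exact in the sense that the feasible decisions and rule coefficients form a projection of the conic feasible set. Accordingly, we call a set *SDP representable* if it is a linear image of the solution set of finitely many linear matrix inequalities (LMIs). It is *SOCP representable* if second order cone constraints suffice, or equivalently if LMIs of size two suffice [13, Example 1.5].

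For the single constraint $y(z)\ge0$ on $\mathcal Z_1$, the feasible separable rules of degree $d$ form the closed convex cone
$$
\mathcal P_{l,d}=\Big\{f=\sum_{p=1}^lf_p(z_p):\ \deg f_p\le d,\ f\ge0\text{ on }\mathcal Z_1\Big\}.
$$
By [1], $\mathcal P_{l,2}$ is SOCP representable. For $l'\le l$ and $d'\le d$, the cone $\mathcal P_{l',d'}$ is a linear section of $\mathcal P_{l,d}$. So it suffices to prove each negative result in its smallest case.

**Cubic Rules and SOCP Reformulations.** We recall a special case of Averkov's criterion.

**Lemma 3.1 ([10, Theorem 2]).** Let $\mathcal C$ be a closed convex cone of polynomials of bounded degree that are nonnegative on a set $X\subseteq\mathbb R^l$ with nonempty interior. Suppose there are arbitrarily large finite sets $Y\subseteq X$ with the following property: for any two points of $Y$, some $f\in\mathcal C$ vanishes at both and is positive on the rest of $Y$. Then $\mathcal C$ is not SOCP representable.

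**Theorem 3.2 (No Exact SOCP Beyond Degree Two).** If $l\ge2$ and $d\ge3$, then $\mathcal P_{l,d}$ is not SOCP representable.

*Proof.* Let $l=2$ and $d=3$. On the circle $z=(\cos\theta,\sin\theta)$, separable cubics give all trigonometric polynomials of degree at most three that have no $\sin2\theta$ term. For angles $\alpha,\beta$, put
$$
q(\theta)=(1-\cos(\theta-\alpha))(1-\cos(\theta-\beta)),\qquad b=-\frac{\int_0^{2\pi}q\sin2\theta\,d\theta}{\int_0^{2\pi}q\sin\theta\sin2\theta\,d\theta}.
$$
At $\alpha=\beta=0$ the numerator is $0$ and the denominator is $-\pi$. Hence $|b|<1$ for all $\alpha,\beta$ in a small interval $I$ around zero.

By the choice of $b$, the function $q(\theta)(1+b\sin\theta)$ is the restriction of a separable cubic $f_0$. It is nonnegative and vanishes exactly at the angles $\alpha$ and $\beta$. If $M$ is a Lipschitz constant of $f_0$ on the disc, then $f_0+M(1-\|z\|^2)$ belongs to $\mathcal P_{2,3}$ and has the same values on the circle. So Lemma 3.1 applies to all finite subsets of the arc $I$. ∎

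**Quartic Rules and SDP Reformulations.** Our obstruction is the separable quartic
$$F(t)=g(t_1)+g(t_2)+g(t_3)+1017,\qquad g(\tau)=\tau^4-42\tau^2-80\tau .$$
Write $\mathbf 1=(1,1,1)^T$ and $\Pi=\{\xi\in\mathbb R^3:\mathbf 1^T\xi=0\}$.

**Proposition 3.3 (A Quartic on a Half-Space).** The polynomial $F$ is nonnegative on $\{t:\mathbf 1^Tt\le0\}$. For no integer $q\ge1$ is $F(\xi-s^q\mathbf 1/3)$ a sum of squares of polynomials in $(\xi,s)\in\Pi\times\mathbb R$.

*Proof.* On $\Pi$ we have $\sum_p\xi_p^4=\|\xi\|^4/2$, so
$$F(\xi)=\tfrac12(\|\xi\|^2-42)^2+135>0. \tag{3.1}$$
Since $F$ is coercive, it attains its minimum on the half-space. At an interior minimizer, every coordinate is a local minimizer of $g$. As $g'(\tau)=4(\tau+4)(\tau+1)(\tau-5)$, each coordinate is $-4$ or $5$. At most one equals $5$, because the sum is negative. Now $F(-4,-4,-4)=729$ and $F(5,-4,-4)=0$, which proves nonnegativity.

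Suppose that $F(\xi-s^q\mathbf 1/3)=\|\Psi(\xi,s)\|^2$ for a vector $\Psi$ of polynomials. Give $\xi$ weight $1$ and $s$ weight $1/q$. The left side has weighted degree four, and the leading parts of squares cannot cancel. So $\Psi$ has weighted degree at most two. In particular, its quadratic part in $\xi$ does not depend on $s$:
$$\Psi(\xi,s)=a\|\xi\|^2+Q(\xi)+L_s(\xi)+b_s .$$
Here $a$ is a constant vector, $Q$ is a fixed vector of traceless quadratic forms on $\Pi$, $L_s$ is linear, and $b_s$ does not depend on $\xi$.

First take $s=3^{1/q}$. Then $\Psi$ vanishes at the three permutations of $\xi=(6,-3,-3)$. They form an equilateral triangle on the circle $\|\xi\|^2=54$, and the means of $Q$ and $L_s$ over them are zero. Hence $b_s=-54a$. Since $\|b_s\|^2=F(-1,-1,-1)=1134$, we obtain $\|a\|^2=7/18$.

Next take $s=0$ and average over the circle $\|\xi\|=R$. By (3.1) and the orthogonality of distinct Fourier modes,
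$$\tfrac12(R^2-42)^2+135=\|aR^2+b_0\|^2+\lambda R^2+\kappa R^4,$$
where $\lambda\ge0$ and $\kappa$ are the means of $\|L_0\|^2$ and $\|Q\|^2$ on the unit circle. Comparing coefficients of $R^4$ gives $\kappa=1/2-7/18=1/9$. At $R^2=54$ the left side is $207$, while the right side is at least $54^2/9=324$. This is a contradiction. ∎

To pass from the half-space to the ball, we use two known results.

**Lemma 3.4.**

(a) ([12, Theorem 3.4], in the form of [13, Remark 2.12].) If a closed convex set $\mathcal K$ is SDP representable, then there is a finite-dimensional space of semialgebraic functions on $\mathcal K$ such that every affine function nonnegative on $\mathcal K$ is a sum of squares of its elements.

(b) (Puiseux's theorem with parameters [17].) Let $\phi$ be a bounded semialgebraic function on $\Omega\times(0,\delta)$, where $\Omega\subseteq\mathbb R^2$ is an open disc. There is an integer $q\ge1$ such that, for every $\bar\xi$ in a dense open subset of $\Omega$, the function $\phi(\xi,s^q)$, $s>0$, extends analytically to a neighbourhood of $(\bar\xi,0)$.

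Part (b) is often stated for analytic $\phi$. This covers our version, because a semialgebraic function is analytic off the zero set of a nonzero polynomial, and hence on a one-sided neighbourhood of a generic point $(\bar\xi,0)$.

**Theorem 3.5 (No Exact SDP from Degree Four).** If $l\ge3$ and $d\ge4$, then $\mathcal P_{l,d}$ is not SDP representable.

*Proof.* Suppose that $\mathcal P_{3,4}$ is SDP representable. The compact set
$$\mathcal K=\operatorname{conv}\{(z_p^i)_{1\le p\le3,\,1\le i\le4}:z\in\mathcal Z_1\}$$
is an affine section of the dual cone, so it is SDP representable too [13, Lemma 1.4 and Proposition 1.7]. By Lemma 3.4(a), there is a finite-dimensional space $U$ of semialgebraic functions on $\mathcal Z_1$ such that every $f\in\mathcal P_{3,4}$ is a sum of squares from $U$. Each function that is squared is bounded. We may therefore replace $U$ by its subspace of bounded functions.

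Near a point $\bar z$ of the unit sphere with positive entries, use coordinates $(\xi,s)\in\Pi\times(0,\infty)$ on the open ball, defined by
$$z_p^2=\bar z_p^2+\xi_p-s^q/3,\qquad p=1,2,3 .$$
Thus $s^q=1-\|z\|^2$. Apply Lemma 3.4(b) to a basis of $U$, taking a common multiple of the exponents. We can then choose $\bar z$ and $q$ so that all elements of $U$ extend analytically to one connected neighbourhood of $(\xi,s)=(0,0)$.

Again give $\xi$ weight $1$ and $s$ weight $1/q$. The space of these extensions is filtered by weighted order of vanishing at the origin. Choose a basis $\phi_1,\dots,\phi_N$ adapted to this filtration. Then the lowest-weight parts $\phi_i^*$, of weights $\omega_i$, are linearly independent polynomials. As $\epsilon\downarrow0$,
$$
\Phi_\epsilon(\xi,s):=\big(\epsilon^{-\omega_i}\phi_i(\epsilon\xi,\epsilon^{1/q}s)\big)_{i}\longrightarrow\Phi^*(\xi,s):=\big(\phi_i^*(\xi,s)\big)_i
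$$
uniformly on bounded sets.

Define the separable quartic
$$f_\epsilon(z)=F\Big(\big(2\bar z_p(z_p-\bar z_p)/\epsilon\big)_{p=1,2,3}\Big).$$
For $z\in\mathcal Z_1$, the three arguments sum to $2(\bar z^Tz-1)/\epsilon\le0$. So $f_\epsilon\in\mathcal P_{3,4}$ by Proposition 3.3.

Let $F_\epsilon(\xi,s)$ be the value of $f_\epsilon$ at the point with coordinates $(\epsilon\xi,\epsilon^{1/q}s)$. At this point $z_p=(\bar z_p^2+\epsilon t_p)^{1/2}$ with $t=\xi-s^q\mathbf 1/3$. Hence $F_\epsilon(\xi,s)\to F(\xi-s^q\mathbf 1/3)$ uniformly on bounded sets.

Fix a compact box $C\subset\Pi\times(0,\infty)$ with nonempty interior. For small $\epsilon$, the sum of squares representation of $f_\epsilon$ gives a matrix $M_\epsilon\succeq0$ with $F_\epsilon=\Phi_\epsilon^TM_\epsilon\Phi_\epsilon$ on $C$. Integrating,
$$\int_CF_\epsilon=\operatorname{tr}\Big(M_\epsilon\int_C\Phi_\epsilon\Phi_\epsilon^T\Big).$$
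The left side stays bounded. The matrix integral tends to $\int_C\Phi^*\Phi^{*T}$, which is positive definite. So the matrices $M_\epsilon$ are bounded and have a limit point $M\succeq0$.

It follows that $F(\xi-s^q\mathbf 1/3)=\Phi^{*T}M\Phi^*$ on $C$, and hence as polynomials. This contradicts Proposition 3.3. ∎

Theorems 3.2 and 3.5 concern the set of feasible rule coefficients. They do not exclude constructions that preserve only the optimal value or the first-stage decisions.

## 4. Adjustable Objectives & the Lot-Sizing Problem

Replace the objective of $(P_r)$ by $c^Tx+\max_{z\in\mathcal Z_r}w^Ty(z)$, with $w\in\mathbb R^k$ fixed. Let $V_d(r)$ be its infimum over feasible decisions with separable rules of degree $d$.

**Corollary 4.1 (Two-Sided SOCP Bounds).** For every $d\ge2$,
$$V_2(r/\langle d\rangle)\le V_d(r)\le V_2(r).$$
No smaller constant can replace $\langle d\rangle$ for all instances and dimensions.

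*Proof.* Add a first-stage variable $\tau$ and the constraint $w^Ty(z)\le\tau$, and apply Theorem 2.5 to $(x,\tau)$. Sharpness follows from $(E_D)$ with $w=0$ and $l$ large. ∎

Both outer values are given by the SOCP of [1, Section 3]. So one additional SOCP, solved at a smaller radius, bounds the benefit of all separable rules of degree $d$.

The lot-sizing problem of [1] has $N$ stores, stock levels $0\le x_i\le\Gamma$ and shipments $y_{ij}(z)\ge0$. It reads
$$
\min\ c^Tx+\max_{z\in\mathcal Z_r}\sum_{i,j}t_{ij}y_{ij}(z)\quad\text{s.t.}\quad x_i+\sum_jy_{ji}(z)-\sum_jy_{ij}(z)\ge z_i,\quad\forall z\in\mathcal Z_r,\ i=1,\dots,N.
$$
Let $\mathrm{LS}_d(r,\Gamma)$ be its value under separable rules of degree $d$.

**Corollary 4.2 (Lot-Sizing Costs).** Let $d\ge2$ and $D=\langle d\rangle$. For any number of stores and any nonnegative costs,
$$\mathrm{LS}_2(r,D\Gamma)\le D\cdot\mathrm{LS}_d(r,\Gamma).$$
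In particular, without storage limits, separable QDRs cost at most $D$ times as much as separable rules of degree $d$.

*Proof.* Corollary 4.1 gives $\mathrm{LS}_2(r/D,\Gamma)\le\mathrm{LS}_d(r,\Gamma)$. The map $(x,y(\cdot))\mapsto(Dx,Dy(\cdot/D))$ sends solutions for $(r/D,\Gamma)$ to solutions for $(r,D\Gamma)$ and multiplies the cost by $D$. ∎

We do not claim that the factor $D$ is sharp within lot-sizing.

## 5. Conclusion and Outlook

For two-stage robust linear programs with fixed recourse, affine data and ball uncertainty, raising the degree of a separable rule from two to $d$ enlarges the admissible radius by at most the largest odd integer not exceeding $d$. Explicit instances approach this factor as the dimension grows. Exact SOCP descriptions of the feasible rules fail from degree three when $l\ge2$, and exact SDP descriptions fail from degree four when $l\ge3$.

We have not decided whether $\mathcal P_{l,3}$ is SDP representable for every $l$, or whether $\mathcal P_{2,d}$ is for every $d$. Corollary 2.8 also leaves the exact value of $\gamma(d,e)$ undetermined for general pairs of degrees.
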